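# A SHORT PROOF OF LOCAL CONVERGENCE FOR THE AVELINO–VICENTE MULTIPLIERS METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avelino and Vicente proposed an augmented Lagrangian method that explicitly updates the multipliers of the bound constraints. We give a short, self-contained proof of their main theorem under their assumptions: three times continuously differentiable data, linearly independent active gradients, strict complementarity, and second-order sufficiency. When the constraints are used as local coordinates, the subproblem is increasing in the active variables and strictly convex in the others. Two scalar inequalities then give the error bounds.

The multipliers estimate may range over any bounded set, provided the penalty parameter is small enough and the subproblem is restricted to a small ball around the solution. One auxiliary assertion of the original theorem, the positive definiteness of a matrix, is false on the whole space in general. We prove it on the subspace where it is used, and determine when it holds everywhere.

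**Key words.** Nonlinear programming, multipliers methods, augmented Lagrangian, local convergence.

**AMS subject classifications.** 49M37, 90C30, 90C31

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be open, let $f:\Omega\to\mathbb R$ and $h:\Omega\to\mathbb R^m$ be smooth, with $m<n$, and consider

$$\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\ x\ge0. \tag{1.1}$$

Write $\ell(x,\lambda)=f(x)+h(x)^\top\lambda$. The classical multipliers method [3] minimizes $\ell(x,\lambda)+\|h(x)\|^2/(2\mu)$ over $x\ge0$ and then corrects $\lambda$. The method of Avelino and Vicente [1], which extends [10], iterates instead on the multipliers $w$ of the bounds. It uses the least-squares estimate

$$\lambda(x,w)=-\left(\nabla h(x)^\top\nabla h(x)\right)^{-1}\nabla h(x)^\top(\nabla f(x)-w)$$

and the penalty function

$$P(x;w,\mu)=f(x)+h(x)^\top\lambda(x,w)+\frac1{2\mu}\|h(x)\|^2 .$$

The main result of [1], theorem 3.2, concerns a solution $x^*$, with multipliers $w^*$, that satisfies the assumptions A.1–A.2 recalled below. For $w$ near $w^*$ and small $\mu$, it says that $P$ has a unique nonnegative minimizer in a fixed ball around $x^*$. This minimizer depends smoothly on $(w,\mu)$, and the primal and dual errors are $O(\mu\|w-w^*\|)$.

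The proof in [1], the only one we know, adapts that of Bertsekas [3, proposition 2.4]. It rescales the optimality system and proves its Jacobian nonsingular, separately for $\mu=0$ and $\mu>0$. It then differentiates the system with the help of a smooth null-space basis, integrates the resulting estimates, and finishes with a perturbation analysis of $\nabla^2P$.

The obstacle to a direct argument is the term $\mu^{-1}\sum_ih_i\nabla^2h_i$ in $\nabla^2P$, which can destroy convexity on any fixed ball as $\mu\to0$. This term disappears if $h(x)$ is taken as one of the coordinates, since the penalty is then a convex quadratic. Our proof rests on that observation. It does not compute the Hessian of $P$ or a primal-dual Jacobian, and it uses no result of [1]. It also allows the radius of the region of estimates $w$ to be prescribed in advance. The definiteness assertion in the original statement needs a correction, which we give in theorem 3.1.

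The ingredients are classical. Constraint functions as local coordinates are standard in the work of Jongen, Jonker, and Twilt [9], and theorem 3.1 is an instance of the Finsler–Debreu lemma [5]. Penalty functions with least-squares multipliers go back to Fletcher [7]; see [4] for recent Hessian estimates in the original variables. For the classical update, bounded sets of estimates are treated in [2], and convergence under weaker hypotheses is proved in [6, 8]. Like Hang and Sarabi [8], we first obtain a minimizer by compactness and then estimate it. Our contribution is the combination of these ideas into a short argument for $P$.

Section 2 recalls the method, section 3 states the results, and section 4 contains closing comments. The main theorem is proved in the appendix.

## 2. The multipliers method

Norms are Euclidean, and the columns of $\nabla h$ are the gradients of the $h_i$. Our standing assumption is that of [1].

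**A.1** $f$ and $h$ are of class $C^3$ on $\Omega$, and $\nabla h$ has rank $m$ there.

Thus $\lambda(x,w)$ is of class $C^2$. Let the columns of $Z(x)$ be an orthonormal basis of the null space $\mathcal N(\nabla h(x)^\top)$. Let $R(x,w)$ be the matrix with rows $(\nabla_x\ell-w)^\top\nabla^2h_i$, where the derivatives of $\ell$ are taken at $(x,\lambda(x,w))$. Differentiating the normal equations $\nabla h^\top(\nabla_x\ell-w)=0$ gives

$$R+\nabla h^\top\nabla^2_{xx}\ell+\nabla h^\top\nabla h\,\nabla_x\lambda^\top=0 .$$

Since $\nabla h\,\lambda=-(I-ZZ^\top)(\nabla f-w)$, the product rule yields

$$\nabla P=ZZ^\top\nabla f+(I-ZZ^\top)w-\left(\nabla^2_{xx}\ell\,\nabla h+R^\top\right)\left(\nabla h^\top\nabla h\right)^{-1}h+\frac1\mu\nabla h\,h. \tag{2.1}$$

This formula serves only to identify the update with the one displayed in [1, (3.6)].

**ALGORITHM 2.1.** Choose $w_0$ and $\mu_0>0$. For $k=0,1,2,\dots$:

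1. Compute a local minimizer $x_k$ of $P(\,\cdot\,;w_k,\mu_k)$ subject to $x\ge0$.
2. Set $w_{k+1}=\nabla P(x_k;w_k,\mu_k)$ and choose $\mu_{k+1}>0$.

## 3. Local convergence analysis

A star denotes evaluation at $(x^*,\lambda^*)$, where $\lambda^*=\lambda(x^*,w^*)$. For a feasible point $x^*$ put

$$\mathcal A=\{i:x_i^*=0\},\qquad T=\{d\in\mathbb R^n:d_{\mathcal A}=0\}.$$

Written out, the second assumption of [1] is as follows.

**A.2** The point $x^*$ is feasible for (1.1), and:

- the vectors $\nabla h_j^*$, $j=1,\dots,m$, and $e_i$, $i\in\mathcal A$, are linearly independent;
- $\nabla_x\ell^*=w^*$, with $w_i^*>0$ for $i\in\mathcal A$ and $w_i^*=0$ otherwise;
- $\nabla^2_{xx}\ell^*$ is positive definite on $T\cap\mathcal N(\nabla h^{*\top})$.

We begin with the matrix that appears in the theorem of [1]. With $\Pi=Z^*Z^{*\top}$, it is

$$M(\mu)=M_0+\frac1\mu\nabla h^*\nabla h^{*\top},\qquad M_0=\Pi\,\nabla^2_{xx}\ell^*\,\Pi-(I-\Pi)\nabla^2_{xx}\ell^*(I-\Pi).$$

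**THEOREM 3.1.** *Assume A.1, and let $S$ be a subspace of $\mathbb R^n$. If $\nabla^2_{xx}\ell^*$ is positive definite on $S\cap\mathcal N(\nabla h^{*\top})$, then $M(\mu)$ is positive definite on $S$ for all small $\mu>0$. Otherwise $M(\mu)$ is not positive definite on $S$ for any $\mu>0$.*

*Proof.* For $d\in\mathcal N(\nabla h^{*\top})$ we have $d^\top M(\mu)d=d^\top M_0d=d^\top\nabla^2_{xx}\ell^*d$, which proves the second claim. If the conclusion of the first claim fails, there are $\mu_k\to0$ and unit vectors $d_k\in S$ with $d_k^\top M_0d_k+\|\nabla h^{*\top}d_k\|^2/\mu_k\le0$. Any limit point $d$ is a unit vector in $S\cap\mathcal N(\nabla h^{*\top})$ with $d^\top M_0d\le0$, contrary to the hypothesis. □

In [1], $M(\bar\mu)$ is asserted to be positive definite, with no subspace named. On all of $\mathbb R^n$ this can fail. For example,

$$f(x)=x_1-x_1^2+(x_3-1)^2,\qquad h(x)=x_2-1,\qquad x^*=(0,1,1),\qquad w^*=(1,0,0)$$

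satisfy A.1–A.2, yet $M(\mu)=\operatorname{diag}(-2,1/\mu,2)$. The proof in [1] applies the assertion only to vectors in $T$. Part (i) below gives it on $T$ and, by theorem 3.1, on $\mathbb R^n$ in every case where it is true.

Let $B(x^*;\epsilon)$ denote the closed ball of radius $\epsilon$ around $x^*$.

**THEOREM 3.2.** *Assume A.1–A.2, and let $\delta>0$ be arbitrary. There are positive scalars $\bar\mu$, $\epsilon$, and $\kappa$ such that, with*

$$D=\{(w,\mu):\|w-w^*\|<\delta,\ 0<\mu\le\bar\mu\},$$

*the following statements hold.*

(i) *$M(\bar\mu)$ is positive definite on $T$. It is positive definite on $\mathbb R^n$ if $Z^{*\top}\nabla^2_{xx}\ell^*Z^*$ is positive definite.*

(ii) *For each $(w,\mu)\in D$, the problem*

$$\min\ P(x;w,\mu)\quad\text{s.t.}\quad x\ge0,\ x\in B(x^*;\epsilon) \tag{3.1}$$

*has exactly one solution $\tilde x(w,\mu)$. It lies in the interior of the ball and is continuously differentiable on $D$.*

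(iii) *The multipliers of $x\ge0$ at $\tilde x$ are $\tilde w(w,\mu)=\nabla P(\tilde x;w,\mu)$, given by (2.1). On $D$,*

$$\|\tilde x(w,\mu)-x^*\|\le\kappa\mu\|w-w^*\|,\qquad\|\tilde w(w,\mu)-w^*\|\le\kappa\mu\|w-w^*\|. \tag{3.2}$$

The set $D$ contains the region $D^*$ of [1], in which $\|w-w^*\|<\min\{\delta,\delta/\mu\}$. Because the solution is interior, the theorem also holds with the open ball. Convergence of the method follows at once.

**COROLLARY 3.3.** *In the setting of theorem 3.2, let $\|w_0-w^*\|<\delta$ and $0<\mu_k\le\mu_0\le\bar\mu$, with $\kappa\mu_0<1$. Then algorithm 2.1 with $x_k=\tilde x(w_k,\mu_k)$ is well defined, $x_k\to x^*$, and $w_k\to w^*$. The convergence of $\{w_k\}$ is Q-linear, and it is Q-superlinear if $\mu_k\to0$.*

*Proof.* By (3.2) and induction, $(w_k,\mu_k)\in D$ for all $k$, and both $\|x_k-x^*\|$ and $\|w_{k+1}-w^*\|$ are at most $\kappa\mu_k\|w_k-w^*\|$. □

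## 4. Conclusions and future research

The proof below explains why the update works. On the manifold $h(x)=0$, the function $P$ equals $f$ whatever $w$ is. An error in $w$ can therefore affect the minimizer only by moving it off this manifold, and the penalty limits that displacement to $O(\mu\|w-w^*\|)$.

Since $\delta$ is arbitrary, any starting estimate $w_0$ is admissible when $\mu_0$ is small enough. The result is still local in $x$, as the subproblems are solved in a ball around $x^*$ whose radius may depend on $\delta$. We do not address the globalization question raised in [1].

## Appendix

We prove theorem 3.2. Subscripts $u,v,z$ denote partial derivatives. If a block of variables has dimension zero, the statements about it are to be omitted.

*Proof.* Part (i) holds for every small $\bar\mu$, by theorem 3.1 with $S=T$ or $S=\mathbb R^n$. The remaining parts take four steps.

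**A. The constraints as coordinates.** Let the columns of $N$ be an orthonormal basis of $T\cap\mathcal N(\nabla h^{*\top})$, and set

$$y=(u,v,z)=\left(h(x),\ x_{\mathcal A},\ N^\top(x-x^*)\right).$$

By the linear independence in A.2, the Jacobian of this map at $x^*$ is square and nonsingular. Hence the map has a $C^3$ local inverse $x=\phi(y)$, with $\phi(0)=x^*$ and $\phi_z(0)=N$. In the new variables $P$ becomes

$$Q(y;w,\mu)=F(y,w)+\frac{\|u\|^2}{2\mu},\qquad F(y,w)=f(\phi(y))+u^\top\lambda(\phi(y),w).$$

The function $F$ is of class $C^2$ and does not involve $\mu$. With $\mathcal L(x)=\ell(x,\lambda^*)-x^\top w^*$, it can be written as

$$F(y,w)=\mathcal L(\phi(y))+v^\top w^*_{\mathcal A}+u^\top\left(\lambda(\phi(y),w)-\lambda^*\right).$$

Here $\nabla\mathcal L(x^*)=0$, and the last term vanishes identically when $u=0$. Therefore, for every $w$,

$$F_u(0,w^*)=0,\qquad F_v(0,w)=w^*_{\mathcal A},\qquad F_z(0,w)=0,\qquad F_{zz}(0,w)=N^\top\nabla^2_{xx}\ell^*N. \tag{4.1}$$

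By A.2, the vector $w^*_{\mathcal A}$ is positive and the last matrix is positive definite.

Define the compact convex sets

$$W=\{w:\|w-w^*\|\le\delta\},\qquad K=\{y:\|u\|\le r,\ \|v\|\le r,\ \|z\|\le r,\ v\ge0\}.$$

By continuity and compactness, there are $r,\gamma,C>0$ such that $K$ lies in the domain of $\phi$ and

$$F_v>0,\qquad F_{zz}\succeq\gamma I,\qquad\|\nabla^2F\|\le C,\qquad\|\phi'\|\le C\qquad\text{on }K\times W. \tag{4.2}$$

Here $\nabla^2F$ is the Hessian in all the variables $(y,w)$.

Choose $\epsilon>0$ so small that $x_i>0$ on $B(x^*;\epsilon)$ for $i\notin\mathcal A$, and that $\phi(K)$ contains the feasible set of (3.1). Put $\beta=C+C^2/\gamma$, and take $\bar\mu$ small enough for (i) and for

$$2\beta\bar\mu<\min\left\{1,\ \frac r\delta,\ \frac\epsilon{C\delta}\right\}. \tag{4.3}$$

From now on $(w,\mu)\in D$.

**B. A unique minimizer on $K$.** The function $Q$ attains its minimum on $K$. Since $Q_v=F_v>0$, every minimizer has $v=0$. On that face, the Hessian of $Q$ with respect to $(u,z)$ takes, in a direction $(a,b)\ne0$, a value of at least

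$$\left(\frac1\mu-C\right)\|a\|^2-2C\|a\|\|b\|+\gamma\|b\|^2=\left(\frac1\mu-\beta\right)\|a\|^2+\frac{(C\|a\|-\gamma\|b\|)^2}{\gamma}>0 .$$

So $Q$ is strictly convex on the face, and its minimizer $y=(u,0,z)$ over $K$ is unique.

**C. The size of the minimizer.** Shrinking either $z$ or $u$ toward zero keeps $y$ in $K$, and so cannot decrease $Q$. This gives

$$z^\top F_z(y,w)\le0,\qquad u^\top F_u(y,w)+\frac{\|u\|^2}{\mu}\le0. \tag{4.4}$$

Since $F_z(0,w)=0$, the first inequality and (4.2) imply

$$0\ge\int_0^1z^\top\left(F_{zz}(ty,w)z+F_{zu}(ty,w)u\right)dt\ge\gamma\|z\|^2-C\|u\|\|z\| .$$

Thus $\|z\|\le(C/\gamma)\|u\|$, and so $\|y\|\le(\beta/C)\|u\|$. Since $F_u(0,w^*)=0$, the second inequality and (4.2) imply

$$\|u\|\le\mu\|F_u(y,w)\|\le\mu C\left(\|y\|+\|w-w^*\|\right).$$

Together these give $\|y\|\le\beta\mu(\|y\|+\|w-w^*\|)$. As $\beta\mu<1/2$, we conclude that

$$\|y\|\le2\beta\mu\|w-w^*\|. \tag{4.5}$$

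**D. Return to the original variables.** Set $\tilde x=\phi(y)$ and $\kappa=2\beta C$. By (4.2), (4.3), and (4.5),

$$\|\tilde x-x^*\|\le C\|y\|\le\kappa\mu\|w-w^*\|<\epsilon .$$

This is the first bound in (3.2). Since $\tilde x_{\mathcal A}=0$, it also shows that $\tilde x$ is feasible for (3.1). The point $\tilde x$ is the unique minimizer of $P$ on the larger set $\phi(K)$, so it is the unique solution of (3.1).

By (4.3) and (4.5), $\|y\|<r$. Hence $(u,z)$ solves the $C^1$ system $Q_u=0$, $Q_z=0$ on the face $v=0$. The Jacobian of this system is the positive definite Hessian of step B. The implicit function theorem gives a $C^1$ branch of solutions for nearby parameters, and by convexity these solutions are the minimizers of step B. This includes the case $\mu=\bar\mu$, because (4.3) remains true for a slightly larger $\bar\mu$. Part (ii) is proved.

Finally, let $\tilde w=\nabla P(\tilde x;w,\mu)$. Since $Q_u=0$, $Q_z=0$, and $v=x_{\mathcal A}$, the chain rule gives

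$$\tilde w_{\mathcal A}=F_v(y,w)>0,\qquad\tilde w_i=0\quad(i\notin\mathcal A).$$

The ball constraint is inactive, so $\tilde w$ is the vector of multipliers of $x\ge0$ at $\tilde x$. By (4.1), (4.2), and (4.5),

$$\|\tilde w-w^*\|=\|F_v(y,w)-F_v(0,w)\|\le C\|y\|\le\kappa\mu\|w-w^*\| ,$$

which completes part (iii). □
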